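\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbf R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Stein's method with an empirical exponent measure
and the extremes of strongly dependent fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: Stein's method ; max-stable random vectors ;
long-range dependence ; log-correlated fields ; spacings

\begin{abstract}
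We compare a randomly centred random vector with a max-stable vector whose
exponent measure is computed from the vector itself. The bound is uniform over
all thresholds above a given level, and its constant does not depend on the
dimension. The law of the vector must be smooth in certain directions, but it
need not be Gaussian or mixing. We deduce that the upper spacings have the same
limit as for independent samples in three situations. The first concerns the
peaks of $n$ standard Gaussian variables, each of which has a non-negligible
correlation with only $n^{o(1)}$ others. It covers every stationary Gaussian
sequence whose correlations tend to zero, at any speed. The second concerns
moving averages with square-summable coefficients. The third concerns block
maxima of linear fields whose covariance is logarithmic up to $o(\log N)$ and
whose coefficients are bounded and satisfy a Lyapunov condition. In the last two
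cases the noise may be non-Gaussian, provided that the second derivatives of its
negative log-density and of its cumulant generating function are bounded above.
\end{abstract}

\noindent Math Subject Classification: 60G70, 60F05, 60G15, 60G60
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The largest values of an independent sample with light tails have a universal
shape. In the domain of attraction of the Gumbel law, the order statistics
$\xi_{(1)}\ge\xi_{(2)}\ge\cdots$, suitably scaled and centred, converge to
$(-\log\Gamma_k)_{k\ge1}$, where the $\Gamma_k$ are the arrival times of a
standard Poisson process. In particular,
\begin{equation}\label{spacings}
\big(k(\xi_{(k)}-\xi_{(k+1)})\big)_{k\ge1}
\overset{\mathrm d}{\longrightarrow}(E_k)_{k\ge1},
\end{equation}
where the $E_k$ are independent standard exponential variables. Marking the
limit points and taking coordinate-wise maxima gives the de Haan--LePage series
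of a max-stable vector \cite{Resnick}. Stein's method can quantify such limits
through Poisson approximation \cite{BHJ,Feidt}. Costac\`eque and Decreusefond
\cite{CD} proposed to work instead with a generator whose invariant law is
max-stable, in order to have a general tool giving bounds that are uniform in
the threshold. In both approaches, the centring and the exponent measure of the
target are fixed in advance.

Under strong dependence, such a target need not exist. Consider a stationary
Gaussian sequence with correlations $r(n)\to0$. Its extremes behave as in the
independent case under Berman's condition $r(n)\log n\to0$ \cite{Berman,LLR}. If
$r(n)\log n$ has a positive limit, a Gaussian shift appears. If it diverges
regularly enough, the maximum is asymptotically normal; see \cite{MY} and the
recent extension \cite{LM}. McCormick \cite{McCormick} recovered a Gumbel limit
by a random normalization, again under a regularity condition on $r$. For moving
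averages of light-tailed non-Gaussian noise, the limit theorems of
\cite{Rootzen,KL} require summable coefficients. For log-correlated Gaussian
fields, Biskup and Louidor \cite{BL} proved that the local maxima of the planar
free field converge to a randomly shifted Poisson process. Ding, Roy and
Zeitouni \cite{DRZ} proved convergence of the maximum when the covariance is
logarithmic up to a bounded error that converges in a suitable sense. Each of
these proofs uses quantitative information on the dependence.

We show that the max-stable structure can be established with much less
information. The solution of the Stein equation in \cite{CD} is a Lipschitz
function of the exponent function of the target, so the target can be computed
from the random vector under study. Split the coordinates of a vector $\xi$ into
blocks. Give each block a Gibbs weight, at an inverse temperature $1/(1-\theta)$
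slightly above $1$. These weights define a centring $L$ and an exponent function
$V$. Suppose that each block can be translated, approximately, in a direction in
which the law of $\xi$ is smooth. Theorem~\ref{main} then gives
\[
\sup_{x\ge-\log\tau}\big|\prob(\xi-L\le x)-\E[e^{-V(x)}]\big|
\le C\tau^2\Big(\theta\log\frac1\theta+\frac{\eta}{\theta^2}\Big),
\qquad \tau\ge1,
\]
with a universal constant $C$. The discrepancy $\eta$ has two parts. The first
is controlled by the gap between the expected maximum and its first-moment
bound, and in our applications only the leading order of the maximum matters.
The second measures the correlation between distinct high blocks.

We deduce \eqref{spacings}, and convergence to a Poisson process after a random
centring, in the following cases.
\begin{itemize}
\item The peaks of $n$ standard Gaussian variables such that, for every
$\eps>0$, each has an absolute correlation above $\eps$ with only $n^{o(1)}$
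others (Theorem~\ref{gauss}). This includes \emph{every} stationary Gaussian
sequence with $r(n)\to0$, and the Ising $p$-spin model when $p\to\infty$ at any
speed.
\item Every moving average with square-summable coefficients, driven by a noise
that is regular in the sense of Definition~\ref{regular} (Theorem~\ref{MA}).
\item The block maxima of every Gaussian field on $\{1,\dots,N\}^D$ whose
covariance is logarithmic up to $o(\log N)$. Linear fields driven by a regular
noise are also covered, if their coefficients are bounded and satisfy a Lyapunov
condition (Theorem~\ref{logcor}).
\end{itemize}
We do not determine the law of $L$. At this level of generality, the maximum
need not be tight on the scale of the spacings under any deterministic centring.

We know of no earlier proof of \eqref{spacings} under any of these three sets of
assumptions. The closest work in method is that of Arguin and Zindy \cite{AZ}.
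They derived Poisson--Dirichlet statistics for the Gibbs measure of a
log-correlated Gaussian field from leading-order free energies, using the
Ghirlanda--Guerra identities \cite{GG} and a technique of Bovier and Kurkova
\cite{BK}. From this line of work we take integration by parts against Gibbs
weights, and the comparison of two scales in Lemma~\ref{overlap}. Those results
describe the Gibbs masses of clusters. To reach the maxima themselves, we weight
each block by its maximum and insert the Stein solution in the integration by
parts. For the first spacing of a Gaussian vector, an exact conditional law is
known from selective inference \cite{TLT}.

Section~2 defines the empirical exponent function and the translations that we
use. Section~3 proves the general bound and gives two lemmas for estimating
$\eta$. Section~4 contains the three applications.

\section{Notations and preliminaries}

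Throughout, $I$ is a finite set and $\xi=(\xi_i)_{i\in I}$ is a random vector in
$\R^I$. Inequalities between vectors, the maximum $\oplus$ and the addition of a
scalar are understood coordinate-wise. We write $\max\xi=\max_i\xi_i$, and
$\partial_u$ for the derivative in the direction $u\in\R^I$. The letter $C$
denotes a universal constant whose value may change.

We use the Gumbel scale. If $Y,Y^1,Y^2,\dots$ are i.i.d.\ in $[-\infty,0]^I$ and
independent of $(\Gamma_k)$, the de Haan--LePage series
$Z=\bigoplus_{k\ge1}(Y^k-\log\Gamma_k)$ is max-stable, and
\[
\prob(Z\le x)=e^{-V(x)},\qquad V(x)=\E\big[\max_ie^{Y_i-x_i}\big].
\]
The \emph{exponent function} $V(x)$ is the mass that the exponent measure of $Z$
gives to $\{y\nleq x\}$.

Let $\mathcal B$ be a partition of $I$ into \emph{blocks}. For $B\in\mathcal B$,
set $\xi_B=\max_{i\in B}\xi_i$, and let $i_B$ be an index where this maximum is
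attained. The block maxima in decreasing order are denoted by
$\xi_{(1)}\ge\xi_{(2)}\ge\cdots$, and this list is completed with $-\infty$.
Given $\theta\in(0,1/2]$, define
\[
\beta=\frac1{1-\theta},\qquad
\Lambda=\frac1\beta\log\sum_Be^{\beta\xi_B},\qquad
p_B=e^{\beta(\xi_B-\Lambda)},\qquad
L=\Lambda+\log\theta .
\]
Thus $1<\beta\le2$, $\Lambda\ge\max\xi$ and $\sum_Bp_B=1$. The \emph{empirical
exponent function} is
\begin{equation}\label{defV}
V(x)=\sum_Bp_Bb_B(x),\qquad
b_B(x)=\max_{i\in B}e^{\xi_i-\xi_B-x_i},\qquad x\in(-\infty,+\infty]^I .
\end{equation}
Given $\xi$, it is the exponent function of the series in which, with
probability $p_B$, the mark $Y$ equals $\xi-\xi_B$ on $B$ and $-\infty$
elsewhere. From now on $V$ always denotes \eqref{defV}. Hence
$x\mapsto\E[e^{-V(x)}]$ is the distribution function of a mixture of max-stable
laws.

\begin{definition}
Let $w\in\R^I$, let $S$ be a real random variable and let $\kappa>0$. The pair
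$(w,S)$ is a \emph{$\kappa$-admissible shift} if
\begin{equation}\label{adm}
\E\big[e^{tS}F(\xi)\big]\le e^{\kappa t^2/2}\,\E[F(\xi+tw)]
\end{equation}
for all $t\in\R$ and all measurable $F\ge0$. It is \emph{admissible} if this
holds for some $\kappa$.
\end{definition}

This property is preserved when a vector independent of $(\xi,S)$ is added to
$\xi$.

\begin{definition}\label{regular}
A \emph{regular noise} is a family $(\zeta_k)$ of i.i.d.\ centred variables of
variance $1$ with the following two properties, for some constant $K$. Their
density is $e^{-U}$, with $U\in\mathcal C^2(\R)$ and $U''\le K$. Their cumulant
generating function $\chi(t)=\log\E[e^{t\zeta_k}]$ is finite and satisfies
$\chi''\le K$.
\end{definition}

Up to normalization, examples are the sum of a bounded variable and an
independent Gaussian variable, and every density with $1/K\le U''\le K$ (by the
Brascamp--Lieb inequality). The Cram\'er--Rao inequality, applied to the
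exponentially tilted laws, shows that a regular noise also satisfies
$\chi''\ge1/K$.

\begin{lemma}\label{shifts}
\begin{enumerate}
\item If $\xi$ has a density, $(w,S)$ is admissible and $F$ is bounded and
Lipschitz, then $\E[SF(\xi)]=\E[\partial_wF(\xi)]$.
\item If $(\xi,S)$ is Gaussian and $S$ is centred, then $(\Cov(\xi,S),S)$ is
$\Var(S)$-admissible.
\item Let $\xi_i=\sum_ka_{ik}\zeta_k$, with a regular noise and
$a_i=(a_{ik})_k\in\ell^2$. For a finitely supported sequence $h$, the vector
$w(i)=\langle a_i,h\rangle$ and the variable $S=\sum_kh_kU'(\zeta_k)$ form a
$K\|h\|_2^2$-admissible shift.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Taking $F=1$ in \eqref{adm} shows that $S$ is centred and has all exponential
moments. We may therefore add a constant to $F$ and assume $F\ge0$. The two
sides of \eqref{adm} agree at $t=0$. They are differentiable there, by
Rademacher's theorem and dominated convergence, so their derivatives agree.

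2. This is the Cameron--Martin formula, and \eqref{adm} is an equality.

3. A change of variables gives
$\E[F(\xi+tw)]=\E\big[F(\xi)\exp\sum_k(U(\zeta_k)-U(\zeta_k-th_k))\big]$. It
remains to use $U(z)-U(z-y)\ge yU'(z)-Ky^2/2$.
\end{proof}

\section{Stein's equation with a random target}

In the Gumbel scale, the Stein operator of \cite{CD} for an exponent measure
$\mu$ reads
\[
\mathcal Lg(y)=-\sum_i\partial_ig(y)
+\int\big(g(y\oplus y')-g(y)\big)\dif\mu(y').
\]
For the test function $\ind_{\{y\le x\}}$, the solution computed there depends
on $y$ only through $z=\max(y-x)$, and on $\mu$ only through
$v=\mu\{y'\nleq x\}$. Its jump part and its drift part are the two terms on the
left of \eqref{stein} below.

\begin{lemma}\label{solution}
For $z\in\R$ and $v\ge0$, set $s=e^{-\max(z,0)}$ and
$J(z,v)=\int_0^se^{-v(1-r)}\dif r$. The function $J$ is Lipschitz. For $z\ne0$,
its partial derivatives $J_z$ and $J_v$ satisfy
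\begin{equation}\label{stein}
vJ+e^zJ_z=\ind_{\{z\le0\}}-e^{-v},
\end{equation}
and we have $0\le J\le s$, \ $vJ\le1$, \ $|J_v|\le s$ and
$|J_z|\le s\ind_{\{z>0\}}$.
\end{lemma}

\begin{proof}
All the claims follow from $vJ=e^{-v(1-s)}-e^{-v}$,
$J_z=-se^{-v(1-s)}\ind_{\{z>0\}}$ and $J_v=-\int_0^s(1-r)e^{-v(1-r)}\dif r$.
\end{proof}

\subsection{The bound on distribution functions}

Let an admissible shift $(w_B,S_B)$ be given for each block. We want $w_B$ to
raise the block $B$ by one unit and to leave the other high blocks in place. We
also want $S_B$ to be close to $1$ when $B$ is high, as it would be for the
intensity $e^{-y}\dif y$. For $u\in\R^I$, write
\[
|u|_B=\max_{i\in B}|u(i)|,\qquad \bar u=\sum_Bp_B|u|_B .
\]
Set $d_{BB'}=|w_B-\ind_B|_{B'}$. The \emph{discrepancy} is $\eta=\eta_1+\eta_2$,
where
\[
\eta_1=\E\sum_Bp_B\big(|S_B-1|+d_{BB}\big),\qquad
\eta_2=\E\sum_{B\ne B'}p_Bp_{B'}d_{BB'} .
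\]
It depends on $\theta$ through the weights. We abbreviate $\partial_{\ind_B}$ to
$\partial_B$. If $\xi$ has a density, the indices $i_B$ are a.s.\ unique, and
\begin{equation}\label{deriv}
\partial_uL=\sum_Bp_Bu(i_B),\qquad
\partial_up_B=\beta p_B\big(u(i_B)-\partial_uL\big).
\end{equation}

\begin{lemma}\label{identity}
Assume that $\xi$ has a density. Let the $\psi_B$ be bounded Lipschitz functions
of $\xi$, and let $A$ be a constant such that, almost surely,
\begin{equation}\label{condpsi}
|\psi_B|\le Ap_B,\qquad
|\partial_u\psi_B|\le Ap_B(|u|_B+\bar u)\quad\text{for all }u\in\R^I .
\end{equation}
Then $\big|\E\sum_B(\partial_B\psi_B-\psi_B)\big|\le2A\eta$. Moreover, for
$\gamma\in(0,1]$,
\begin{equation}\label{weights}
\Big|\E\sum_Bp_B^2-\theta\Big|\le4\eta,\qquad
\E\sum_Bp_B^{1+\gamma}\le\frac{2\theta+16\eta}{\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{shifts},
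\[
\E[\partial_B\psi_B-\psi_B]
=\E[(S_B-1)\psi_B]-\E[\partial_{w_B-\ind_B}\psi_B].
\]
Summing over $B$ and using \eqref{condpsi} gives the first claim. Now take
$\psi_B=p_B^{1+\gamma}$ with $\gamma\in[0,1]$. By \eqref{deriv}, condition
\eqref{condpsi} holds with $A=2(1+\gamma)$, and
\[
\sum_B(\partial_B\psi_B-\psi_B)
=\beta(\gamma+\theta)\sum_Bp_B^{1+\gamma}-\beta(1+\gamma)\sum_Bp_B^{2+\gamma}.
\]
The choice $\gamma=0$ gives the first inequality in \eqref{weights}. For
$\gamma>0$ we get $\gamma\,\E\sum_Bp_B^{1+\gamma}\le2\,\E\sum_Bp_B^2+8\eta$,
which gives the second.
\end{proof}

\begin{theorem}\label{main}
Let $\xi$ be a random vector in $\R^I$, with an admissible shift for each block
of a partition $\mathcal B$. Let $\theta\in(0,1/2]$ and $\tau\ge1$. For every
$x\in[-\log\tau,+\infty]^I$ and every $\phi\in\mathcal C^1(\R)$ with
$|\phi|\le1$ and $|\phi'|\le1$,
\begin{equation}\label{mainbound}
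\Big|\E\Big[\phi(L)\big(\ind_{\{\xi-L\le x\}}-e^{-V(x)}\big)\Big]\Big|
\le C\tau^2\Big(\theta\log\frac1\theta+\frac\eta{\theta^2}\Big).
\end{equation}
In particular, if $\eta\le\theta^3$, the Kolmogorov distance between
$\max\xi-L$ and the standard Gumbel law is at most $C\theta\log^3(1/\theta)$.
\end{theorem}

\begin{proof}
The bound is trivial if $\tau>1/\theta$, or if all the $x_i$ are infinite, so we
exclude these cases. Set $W=\max(\xi-x)-L$, and write $V=V(x)$ and $b_B=b_B(x)$.
The event in \eqref{mainbound} is $\{W\le0\}$, and both $V$ and $b_B$ lie in
$[0,\tau]$.

1. We may assume that $\xi$ has a density and that $\prob(W=0)=0$. To see this,
add to $\xi$ an independent standard Gaussian vector divided by $k$. Replace $x$
by $x+c$, where $c>0$ is an atom neither of $W$ nor of any of its countably many
perturbed versions. If \eqref{mainbound} holds for these data, let $k\to\infty$
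and then $c\downarrow0$. Both sides converge by dominated convergence.

2. Since $e^{\xi_B-\Lambda}=p_B^{1-\theta}$, we have
\begin{equation}\label{eW}
e^W=\theta^{-1}\max_Bb_Bp_B^{1-\theta}.
\end{equation}
Let $B_*$ be the a.s.\ unique maximizing block, and let $p_*$ be its weight. On
$\{W>0\}$ we have $p_*^{1-\theta}\ge\theta/\tau\ge\theta^2$, and therefore
\begin{equation}\label{pstar}
p_*\ge\theta^4,\qquad
p_*=p_*^{1-\theta}p_*^{\theta}\ge\frac\theta\tau\,\theta^{4\theta}
\ge\frac\theta{5\tau}.
\end{equation}

3. We apply Lemma~\ref{identity} to the bounded Lipschitz functions
\[
\psi_B=\theta^{-1}\,p_B\,b_B\,\phi(L)\,J(W,V).
\]
For every direction $u$, almost surely,
\begin{gather*}
|\partial_uL|\le\bar u,\qquad
|\partial_up_B|\le2p_B(|u|_B+\bar u),\qquad
|\partial_ub_B|\le2b_B|u|_B,\\
|\partial_uV|\le6\tau\bar u,\qquad
|\partial_uW|\le|u|_{B_*}+\bar u\le2\bar u/p_* .
\end{gather*}
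The derivative of $W$ is multiplied by $J_z$, which vanishes unless $W>0$. By
\eqref{pstar} and Lemma~\ref{solution}, condition \eqref{condpsi} thus holds
with $A=C\tau^2/\theta^2$. Hence
\begin{equation}\label{step3}
\Big|\E\sum_B(\partial_B\psi_B-\psi_B)\Big|\le C\tau^2\eta/\theta^2 .
\end{equation}

4. We now compute this sum. A rigid translation of a block changes none of the
$b_{B'}$, and
\[
\partial_Bp_B=\beta p_B(1-p_B),\quad
\partial_BL=p_B,\quad
\partial_BV=\beta p_B(b_B-V),\quad
\partial_BW=\ind_{\{B=B_*\}}-p_B .
\]
Using $(\beta-1)/\theta=\beta$ and \eqref{eW}, we obtain
\begin{equation}\label{step4}
\sum_B(\partial_B\psi_B-\psi_B)
=\phi(L)\big(\beta VJ+p_*^\theta e^WJ_z\big)+\mathcal R,
\end{equation}
where $J$ and its derivatives are evaluated at $(W,V)$, and
\[
\mathcal R=\frac1\theta\sum_Bp_B^2b_B
\Big(\phi'(L)J+\phi(L)\big(-\beta J-J_z+\beta(b_B-V)J_v\big)\Big).
\]
The factor of $\phi(L)$ in \eqref{step4} is close to the left-hand side of the
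Stein equation. Indeed, \eqref{stein} and \eqref{pstar} give
\[
\big|\beta VJ+p_*^\theta e^WJ_z-(\ind_{\{W\le0\}}-e^{-V})\big|
\le(\beta-1)+(1-p_*^\theta)\ind_{\{W>0\}}
\le2\theta+4\theta\log\frac1\theta .
\]

5. It remains to bound $\mathcal R$. Let $s=e^{-\max(W,0)}$. By \eqref{eW}, the
quantity $sp_Bb_B/\theta$ is at most $1$. It is also at most $p_B/\theta^2$.
With $\gamma=1/(2\log(1/\theta))\in(0,1)$, it is therefore at most
$(p_B/\theta^2)^\gamma=e\,p_B^\gamma$. Lemma~\ref{solution} and \eqref{weights}
yield
\[
\E|\mathcal R|\le6\tau\,\E\sum_Bp_B\frac{sp_Bb_B}\theta
\le6e\tau\,\E\sum_Bp_B^{1+\gamma}\le C\tau(\theta+\eta)\log\frac1\theta .
\]
Together with \eqref{step3} and \eqref{step4}, this proves \eqref{mainbound}.

For the last claim, take $\phi=1$, $\tau=2\log(1/\theta)$ and $x$ constant equal
to $y\ge-\log\tau$, so that $V(x)=e^{-y}$. Smaller values of $y$ are covered by
monotonicity, at an additional cost $e^{-\tau}=\theta^2$.
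\end{proof}

\begin{remark}\label{conditional}
Given subsets $I_1,\dots,I_d$ of $I$, the choice $x_i=\min\{y_j:i\in I_j\}$ shows
that \eqref{mainbound} also applies to the vector of maxima
$(\max_{I_j}\xi)_{j\le d}$, for every $d$. Besides, the bounds \eqref{weights}
and \eqref{mainbound} are affine in $\eta$. They remain valid if the partition
and the $w_B$ depend on an auxiliary $\sigma$-field and \eqref{adm} holds
conditionally on it. The same is then true of the next corollary.
\end{remark}

\begin{corollary}\label{limit}
Consider a sequence of such data, indexed by $n$, with $\theta\to0$ and
$\eta/\theta^2\to0$.
\begin{enumerate}
\item For every $y\in\R$, we have
$\sup_{x\ge y}\big|\prob(\xi-L\le x)-\E[e^{-V(x)}]\big|\to0$.
\item The sequence $(\xi_{(k)}-L)_{k\ge1}$ converges in law to
$(-\log\Gamma_k)_{k\ge1}$. In particular, \eqref{spacings} holds.
\item If $\max\xi-c_n$ converges in law for some constants $c_n$, then $L-c_n$
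converges in law to a variable $L_\infty$. Moreover,
$(\xi_{(k)}-c_n)_{k\ge1}$ converges in law to
$(L_\infty-\log\Gamma_k)_{k\ge1}$, with $L_\infty$ independent of $(\Gamma_k)$.
\end{enumerate}
If $\eta\to0$ uniformly in $\theta\in(0,1/2]$, these conclusions hold for every
sequence $\theta$ that tends to $0$ slowly enough.
\end{corollary}

\begin{proof}
The first point is immediate. For the others, let
$f=\sum_{l=1}^dt_l\ind_{(y_l,\infty)}$ with $t_l\ge0$. Take i.i.d.\ variables
$x_B$, independent of $\xi$, with values in $\{y_1,\dots,y_d,+\infty\}$ and such
that $\prob(x_B\ge y)=e^{-f(y)}$. Set $x_i=x_B$ for $i\in B$. Then
\[
\prob(\xi-L\le x\mid\xi)=e^{-\sum_Bf(\xi_B-L)},\qquad
V(x)=\sum_Bp_Be^{-x_B}.
\]
Given $\xi$, the variable $V(x)$ has mean $v_f=\int(1-e^{-f(y)})e^{-y}\dif y$,
and its variance is at most a constant times $\sum_Bp_B^2$. By \eqref{weights},
which extends to vectors without a density as in step~1 above, $V(x)\to v_f$ in
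probability. Theorem~\ref{main} now gives, uniformly in $\phi$,
\begin{equation}\label{laplace}
\E\Big[\phi(L)\,e^{-\sum_Bf(\xi_B-L)}\Big]-\E[\phi(L)]\,e^{-v_f}
\longrightarrow0 .
\end{equation}
With $\phi=1$, this shows that the numbers $\#\{B:\xi_B-L>y_l\}$ converge
jointly to the corresponding counts of a Poisson process with intensity
$e^{-y}\dif y$. This is the second point.

Under the assumption of the third point, $L-c_n$ is tight. Along any subsequence
where it converges in law, \eqref{laplace} applied to $\phi(\cdot-c_n)$ gives
joint convergence and independence. The limit law of $L-c_n$ is determined by
that of $\max\xi-c_n$, because the characteristic function of the Gumbel law has
no zero.
\end{proof}

\subsection{Estimating the discrepancy}

From now on the $\xi_i$ and the $e^{\xi_i}$ are integrable. Define
\[
\Delta=\log\Big(2\sum_i\E[e^{\xi_i}]\Big)-\E[\max\xi]>0 .
\]
In our applications $\kappa$ is of order $1/\log|I|$, and both terms of $\Delta$
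are of order $\log|I|$. To prove $\kappa\Delta\to0$, it is then enough to know
the maximum to leading order. All the bounds of this subsection are uniform in
$\theta$.

\begin{lemma}\label{entropy}
\begin{enumerate}
\item Let the $\mathcal E_i$ be events with
$\sum_i\E[e^{\xi_i}\ind_{\mathcal E_i}]\le e^{-t}\sum_i\E[e^{\xi_i}]$, where
$t>0$. Then $\E\sum_Bp_B\ind_{\mathcal E_{i_B}}\le\Delta/t$, even if the
partition is random.
\item Let $(u_i,T_i)_{i\in I}$ be $\kappa$-admissible shifts with
$|u_i(i)-1|\le\eps$. Then
\[
\E\sum_Bp_B|T_{i_B}-1|\le\eps+\sqrt{2\kappa\Delta}.
\]
\end{enumerate}
In particular, if the $(w_B,S_B)$ are $\kappa$-admissible and $d_{BB}\le\eps$,
then $\eta_1\le2\eps+\sqrt{2\kappa\Delta}$.
\end{lemma}

\begin{proof}
Let the $Y_i$ be non-negative random variables. By concavity of the logarithm,
\[
\sum_Bp_B\big(Y_{i_B}+\xi_B-\log p_B\big)\le\log\sum_ie^{\xi_i+Y_i}.
\]
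Moreover, $\xi_B-\log p_B\ge\xi_B-\beta^{-1}\log p_B=\Lambda\ge\max\xi$. Taking
expectations and using concavity again, we get
\[
\E\sum_Bp_BY_{i_B}\le\log\sum_i\E[e^{\xi_i+Y_i}]-\E[\max\xi].
\]
The first point is the case $Y_i=t\ind_{\mathcal E_i}$. For the second, take
$Y_i=t|T_i-1|$ with $t>0$. By \eqref{adm},
\[
\E\big[e^{\xi_i\pm t(T_i-1)}\big]\le e^{\kappa t^2/2+t\eps}\,\E[e^{\xi_i}].
\]
Hence $\E\sum_Bp_B|T_{i_B}-1|\le\eps+\kappa t/2+\Delta/t$, and we optimize over
$t$. The last claim is the case $(u_i,T_i)=(w_B,S_B)$ for $i\in B$.
\end{proof}

The next lemma compares the shift of a block with the shift of its highest
point. It controls $\eta_2$ when the first is more spread out than the second.

\begin{lemma}\label{overlap}
Assume that $\xi$ has a density. Let $(w_B,S_B)_{B\in\mathcal B}$ and
$(u_i,T_i)_{i\in I}$ be $\kappa$-admissible shifts such that, for all $B$, $i$
and $j$,
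\[
d_{BB}\le\eps,\qquad|u_i(i)-1|\le\eps,\qquad u_i(j)+u_j(i)\le u_i(i)+u_j(j).
\]
Then
\[
\E\sum_{B,B'}p_Bp_{B'}\big(w_B(i_{B'})-u_{i_B}(i_{B'})\big)
\le4\eps+2\sqrt{2\kappa\Delta}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{shifts} and \eqref{deriv} give
\begin{equation}\label{coarse}
\E\sum_Bp_BS_B=\beta\,\E\sum_{B,B'}p_Bp_{B'}\big(w_B(i_B)-w_B(i_{B'})\big).
\end{equation}
For $\gamma>0$ and $i\in B$, let
$\pi_i=e^{\gamma\xi_i}/\sum_{j\in B}e^{\gamma\xi_j}$. Then
\[
\sum_{i\in B}\partial_{u_i}\pi_i
=\frac\gamma2\sum_{i,j\in B}\pi_i\pi_j\big(u_i(i)+u_j(j)-u_i(j)-u_j(i)\big)\ge0 .
\]
Integrating $p_B\pi_i$ by parts in the direction $u_i$ therefore gives
\[
\E\sum_B\sum_{i\in B}p_B\pi_iT_i
\ge\E\sum_B\sum_{i\in B}\pi_i\,\partial_{u_i}p_B .
\]
As $\gamma\to\infty$, we have $\pi_i\to\ind_{\{i=i_B\}}$ a.s., so that
\begin{equation}\label{fine}
\E\sum_Bp_BT_{i_B}
\ge\beta\,\E\sum_{B,B'}p_Bp_{B'}\big(u_{i_B}(i_B)-u_{i_B}(i_{B'})\big).
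\end{equation}
By Lemma~\ref{entropy}, the left-hand sides of \eqref{coarse} and \eqref{fine}
are both within $\eps+\sqrt{2\kappa\Delta}$ of $1$. Subtract \eqref{coarse} from
\eqref{fine}, and use $|u_{i_B}(i_B)-w_B(i_B)|\le2\eps$ and $\beta\ge1$.
\end{proof}

\begin{remark}
The term $\eta_2$ cannot be dropped. Let $\xi_{ij}=\sqrt{2\log N}\,(g_i+g'_j)$
for $i,j\le N$, where the $g_i$ and $g'_j$ are independent standard Gaussian
variables. With singleton blocks and $S_{ij}=\xi_{ij}/(4\log N)$, we have
$\kappa\Delta\to0$, hence $\eta_1\to0$. Yet the first spacing converges to the
minimum of two independent standard exponential variables, so \eqref{spacings}
fails. Related Gaussian fields are studied in \cite{HJPQ}.
\end{remark}

\section{Applications}

\subsection{Gaussian arrays without Berman's condition}

For each $n$ in a sequence tending to infinity, let $(X_i)_{i\in I}$ be a
centred Gaussian vector with $|I|=n$, unit variances and correlations $R_{ij}<1$
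for $i\ne j$. Set $m=\sqrt{2\log n}$. Fix $r_0\in(0,1)$, and call $i$ a
\emph{peak} if $X_i\ge X_j$ whenever $R_{ij}\ge r_0$.

\begin{theorem}\label{gauss}
Assume that, for every $\eps>0$,
\begin{equation}\label{sparse}
\max_i\#\{j:|R_{ij}|>\eps\}=n^{o(1)}.
\end{equation}
Let $\xi_{(1)}>\xi_{(2)}>\cdots$ be the values of $\xi=mX$ at the peaks. Then
\eqref{spacings} holds. More precisely, points 2 and 3 of Corollary~\ref{limit}
hold for a random centring $L$ defined on an extension of the probability space.
\end{theorem}

\begin{proof}
By \eqref{sparse}, a greedy selection yields $n^{1-o(1)}$ indices with pairwise
correlations at most $\eps$. The Sudakov--Fernique inequality gives
$\E[\max X]\ge(\sqrt{1-\eps}-o(1))m$ for every $\eps\in(0,1)$. Since
$\sum_i\E[e^{\xi_i}]=e^{m^2}$, we have $\Delta=o(m^2)$.

To choose the blocks, we split the field into two independent parts, as in
\cite{BL,SZ}. Fix $0<\eps<\min(r_0,1-r_0,1/5)$ and set $\delta=\eps/10$. Write
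\[
X=\sqrt{1-\delta}\,X'+\sqrt\delta\,X'',\qquad
H=\{i:X'_i\ge(1-\delta)m\},
\]
where $X'$ and $X''$ are independent and have the law of $X$. Let $\Omega$ be
the event that all $i,j\in H$ satisfy $|R_{ij}|\le\eps$ or $R_{ij}\ge1-\eps$.
At most $n^{1+o(1)}$ pairs of indices violate this alternative. The Gaussian
tail bound for $X'_i+X'_j$ therefore gives
\[
\prob(\Omega^c)\le n^{1+o(1)}\,n^{-2(1-\delta)^2/(2-\eps)}\longrightarrow0 .
\]
If $R_{ij}$ and $R_{jk}$ are at least $1-\eps$, then $R_{ik}\ge1-4\eps>\eps$. On
$\Omega$, the relation $R_{ij}\ge1-\eps$ is thus an equivalence relation on $H$.
We take as blocks its classes and the singletons of $I\setminus H$. Outside
$\Omega$, all blocks are singletons.

Choose an index $j(B)$ in each block, as a function of $X'$, and set
\[
w_B(i)=R_{j(B)i},\qquad S_B=\frac{X''_{j(B)}}{m\sqrt\delta}.
\]
Conditionally on $X'$, these shifts are $(m^2\delta)^{-1}$-admissible by
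Lemma~\ref{shifts}, and $d_{BB}\le\eps$. By Jensen's inequality, the conditional
version of $\Delta$ has expectation at most $\Delta$. Lemma~\ref{entropy},
applied conditionally, gives $\eta_1\le2\eps+o(1)$.

Let $Q$ be the total weight of the blocks outside $H$. Under the probability
measure with density proportional to $e^{\xi_i}$, the variable $X'_i$ is
Gaussian with mean $m\sqrt{1-\delta}$ and variance $1$. Since
$\sqrt{1-\delta}-(1-\delta)\ge\delta/3$,
\[
\E[e^{\xi_i}\ind_{\{i\notin H\}}]\le e^{-m^2\delta^2/18}\,\E[e^{\xi_i}].
\]
The first point of Lemma~\ref{entropy} gives $\E[Q]\to0$. For distinct blocks we
always have $d_{BB'}\le1$, and on $\Omega$ we have $d_{BB'}\le\eps$ if both lie
in $H$. Hence
\[
\eta_2\le\eps+2\,\E[Q]+\prob(\Omega^c)=\eps+o(1).
\]

These bounds are uniform in $\theta$. Let $\eps$ tend to $0$ slowly enough, and
then choose $\theta\to0$ so that $\eta+\E[Q]+\prob(\Omega^c)=o(\theta^2)$. By
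Remark~\ref{conditional}, Corollary~\ref{limit} applies to the block maxima.

It remains to identify them with the peaks. Fix $y\ge0$. An index with
$\xi_i>L-y$ lies in a block of weight at least $\theta^2e^{-2y}$. With
probability tending to $1$, $\Omega$ holds and all these indices belong to $H$.
Two of them then satisfy $R_{ij}\ge r_0$ exactly when they lie in the same
block. The peaks above $L-y$ are therefore the indices $i_B$ with $\xi_B>L-y$.
Since $y$ is arbitrary, the theorem follows.
\end{proof}

\begin{corollary}
Let $(X_i)$ be a stationary standard Gaussian sequence whose correlations $r(n)$
tend to $0$. All the conclusions of Corollary~\ref{limit} hold for
$\xi=\sqrt{2\log n}\,(X_1,\dots,X_n)$ with singleton blocks, if $\theta\to0$
slowly enough. In particular, the order statistics of $\xi$ satisfy
\eqref{spacings}.
\end{corollary}

\begin{proof}
Condition \eqref{sparse} is clear. If $r(l)=1$ for some $l\ge1$, the sequence is
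periodic, which contradicts $r(n)\to0$. Hence $\sup_{l\ge1}r(l)<1$, and the
blocks in the previous proof are singletons as soon as $\eps$ is small.
\end{proof}

\begin{remark}
The Ising $p$-spin model is the standard Gaussian field on $\{-1,1\}^N$ with
correlations $(\langle\sigma,\sigma'\rangle/N)^p$, where $\sigma$ and $-\sigma$
are identified if $p$ is even. Suppose that $p\to\infty$ with $N$. An absolute
correlation above $\eps$ forces $\sigma'$ to be within Hamming distance $o(N)$
of $\pm\sigma$, so \eqref{sparse} holds. The peaks therefore have the spacings
of Derrida's random energy model \cite{Derrida}, however slowly $p$ grows.
\end{remark}

\begin{remark}
Explicit rates follow from the same lemmas. If $|R_{ij}|\le\eps\le1$ for
$i\ne j$ and $n\ge3$, take singleton blocks and $S_i=X_i/m$. Then
$\eta_2\le\eps$, and the Sudakov--Fernique inequality gives
$\Delta/m^2\le\eps+C\log\log n/\log n$. For a suitable $\theta$,
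Theorem~\ref{main} yields the rate $(\eps+\log\log n/\log n)^{1/6}$, up to a
logarithmic factor. We do not expect this exponent to be optimal.
\end{remark}

\subsection{Moving averages with long memory}

Let $(\zeta_k)_{k\in\mathbf Z}$ be a regular noise, and set
\[
X_i=\sum_{k\in\mathbf Z}c_{i-k}\zeta_k,\qquad\sum_kc_k^2=1,\qquad
\Psi(t)=\log\E[e^{tX_0}]=\sum_k\chi(tc_k).
\]
We have $1/K\le\Psi''\le K$. For $n\ge2$, there is thus a unique
$\lambda=\lambda_n>0$ such that
\[
\lambda\Psi'(\lambda)-\Psi(\lambda)=\int_0^\lambda t\,\Psi''(t)\dif t=\log n,
\]
and $\lambda^2$ is of order $\log n$.

\begin{theorem}\label{MA}
For every regular noise and all coefficients with $\sum_kc_k^2=1$, the
conclusions of Corollary~\ref{limit} hold for $\xi=\lambda_n(X_1,\dots,X_n)$
with singleton blocks, if $\theta\to0$ slowly enough. In particular, the order
statistics of $\xi$ satisfy \eqref{spacings}.
\end{theorem}

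\begin{proof}
Set $y=\Psi'(\lambda)=O(\lambda)$, so that $\sum_i\E[e^{\xi_i}]=e^{\lambda y}$.
Let $\delta_\ell=\sum_{|k|>\ell}c_k^2$.

1. We first prove that
\begin{equation}\label{LLN}
\E\big[(y-\max_{i\le n}X_i)_+\big]=o(\lambda).
\end{equation}
Fix $\ell\ge1$ and $\eps\in(0,1)$. Let $X^\ell$ be the moving average with
coefficients $c_k\ind_{\{|k|\le\ell\}}$, and let $\Psi_\ell$ be the cumulant
generating function of $X^\ell_0$. Then $0\le\Psi''-\Psi_\ell''\le K\delta_\ell$.
For $t=(1-\eps)\lambda$, it follows that
\[
\Psi_\ell'(t)\ge y-K(\eps+\delta_\ell)\lambda,\qquad
t\Psi'_\ell(t)-\Psi_\ell(t)\le\log n-\frac{\eps\lambda^2}{2K}.
\]
After exponential tilting with parameter $t$, the variable $X_0^\ell$ has mean
$\Psi'_\ell(t)$ and variance at most $K$. Chebyshev's inequality under the
tilted law gives
\[
\prob\big(X^\ell_0\ge\Psi'_\ell(t)-\sqrt{2K}\big)
\ge\frac1{2n}\exp\Big(\frac{\eps\lambda^2}{2K}-\lambda\sqrt{2K}\Big),
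\]
and $n$ times the right-hand side tends to infinity. Among
$X^\ell_1,\dots,X^\ell_n$ there are $\lfloor n/(2\ell+1)\rfloor$ independent
variables, so one of them reaches this level with probability tending to $1$. On
the complementary event, we bound $(y-\max_iX^\ell_i)_+$ by $y+|X^\ell_1|$ and
use the Cauchy--Schwarz inequality. Finally, the sub-Gaussian maximal inequality
bounds $\E\max_{i\le n}|X_i-X_i^\ell|$ by $\sqrt{2K\delta_\ell\log(2n)}$. The
left-hand side of \eqref{LLN} is therefore at most
\[
K(\eps+\delta_\ell)\lambda+\sqrt{2K\delta_\ell\log(2n)}+o(\lambda).
\]
Since $\eps$ and $\ell$ are arbitrary, \eqref{LLN} follows. In particular,
$\Delta=o(\lambda^2)$.

2. For each $i$, apply Lemma~\ref{shifts} with
$h_k=\lambda^{-1}c_{i-k}\ind_{\{|i-k|\le n\}}$. This gives a
$K\lambda^{-2}$-admissible shift with $|w_i(j)-r(i-j)|\le\sqrt{\delta_n}$, where
$r$ is the correlation function of $X$. By Lemma~\ref{entropy}, $\eta_1\to0$.

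3. Fix a lag $l\ge1$, and let $Q_l=\sum_{i\le n-l}p_ip_{i+l}\le1$. Since
$p_ip_{i+l}\le(p_ip_{i+l})^{1/(2\beta)}$ and $\Lambda\ge\max\xi$,
\begin{equation}\label{Ql}
Q_l\le e^{-\max\xi}\sum_{i\le n-l}e^{(\xi_i+\xi_{i+l})/2}.
\end{equation}
The bound $\chi''\ge1/K$ gives
$\chi(\frac{a+b}2)\le\frac12(\chi(a)+\chi(b))-\frac{(a-b)^2}{8K}$. Summing over
the noise variables, we find that the sum in \eqref{Ql} has expectation at most
\[
\exp\Big(\lambda y-\frac{\lambda^2(1-r(l))}{4K}\Big).
\]
Here $r(l)<1$, because a non-zero square-summable sequence is not periodic. By
\eqref{LLN} and Markov's inequality, the right-hand side of \eqref{Ql} tends to
$0$ in probability. It does not depend on $\theta$, so $\E[Q_l]\to0$ uniformly
in $\theta$. For every $\ell$,
\[
\eta_2\le\sqrt{\delta_n}+\sup_{l>\ell}|r(l)|+2\sum_{l=1}^\ell\E[Q_l].
\]
As $r(l)\to0$, we conclude that $\eta\to0$ uniformly in $\theta$.
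\end{proof}

\subsection{Log-correlated fields}

Fix $D\ge1$ and let $I=\{1,\dots,N\}^D$. With $|\cdot|$ the supremum norm, set
\[
\rho(i,j)=1-\frac{\log\max(|i-j|,1)}{\log N}\in[0,1].
\]
For large $N$, split $\{1,\dots,N\}$ into intervals with lengths between
$\sqrt N$ and $2\sqrt N$. The blocks are the products of $D$ such intervals.

\begin{theorem}\label{logcor}
For each $N$, let $X_i=\sum_ka_{ik}\zeta_k$, $i\in I$, be finite linear
combinations of a fixed regular noise. Assume that, uniformly in $i,j\in I$,
\begin{equation}\label{cov}
\Cov(X_i,X_j)=\rho(i,j)\log N+o(\log N),
\end{equation}
and that
\begin{equation}\label{lyap}
\max_{i,k}|a_{ik}|=O(1),\qquad\max_i\sum_k|a_{ik}|^3=o(\log N).
\end{equation}
Then the conclusions of Corollary~\ref{limit} hold for $\xi=\sqrt{2D}\,X$, if
$\theta\to0$ slowly enough. In particular, the block maxima of $\xi$ satisfy
\eqref{spacings}. For a centred Gaussian field, \eqref{cov} alone is sufficient.
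\end{theorem}

\begin{proof}
A centred Gaussian vector can be written with arbitrarily small coefficients, by
splitting each noise variable into many independent parts. The last claim thus
follows from the first. Write $\lambda=\sqrt{2D}$.

1. Let $G$ be the centred Gaussian field with the covariance of $X$. We bound
its maximum from below by a comparison with a tree, in the spirit of \cite{BDG}.
Fix an integer $q\ge3$ and let $b=\lfloor N^{1/q}\rfloor$. Consider the points
$(1,\dots,1)+\sum_{l=2}^{q-1}z_lb^l$ of $I$, where each digit
$z_l\in\{0,\dots,b-1\}^D$ has even coordinates. If $l$ is the highest level at
which the digits of two such points $i$ and $j$ differ, then $|i-j|\ge b^l$. By
\eqref{cov}, for large $N$,
\[
\E[(G_i-G_j)^2]\ge2(l-1)\log b .
\]
The right-hand side is the corresponding quantity for a branching random walk
with $q-2$ generations, $\lceil b/2\rceil^D$ children per vertex and Gaussian
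steps of variance $\log b$. In that walk, follow the best child at each
generation. The Sudakov--Fernique inequality then gives
$\E[\max G]\ge(q-2)(\lambda-o(1))\log b$. Since $q$ is arbitrary,
\begin{equation}\label{LLNG}
\E[\max G]\ge(\lambda-o(1))\log N .
\end{equation}

2. We transfer \eqref{LLNG} to $X$ by Lindeberg's method, keeping the weights in
the third derivative as in \cite{CCK}. Let $A$ bound all the $|a_{ik}|$, and fix
$\gamma>0$. Define
\[
F(z)=\frac1\gamma\log\sum_ie^{\gamma\langle a_i,z\rangle},\qquad
M_k(z)=\sum_i|a_{ik}|^3e^{\gamma(\langle a_i,z\rangle-F(z))}.
\]
We have $|\partial_k^3F|\le8\gamma^2M_k$ and
$\sum_kM_k\le\max_i\sum_k|a_{ik}|^3$. Changing $z_k$ by $y$ multiplies $M_k$ by
a factor between $e^{-2\gamma A|y|}$ and $e^{2\gamma A|y|}$.

Let $\zeta^t$ have independent coordinates, each following the law of the noise
with probability $t$ and the standard Gaussian law otherwise. Let $\zeta^{t,k}$
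be the same vector with its $k$-th coordinate set to $0$. The derivative of
$\E[F(\zeta^t)]$ in $t$ is the sum over $k$ of the effects of exchanging the two
laws in the $k$-th coordinate. These laws have the same first two moments, and
all exponential moments. A Taylor expansion around $\zeta^{t,k}$ therefore gives
\[
\Big|\frac{\mathrm d}{\mathrm dt}\E[F(\zeta^t)]\Big|
\le C_1\sum_k\E[M_k(\zeta^{t,k})]
\le C_2\sum_k\E[M_k(\zeta^t)]=o(\log N),
\]
where $C_1$ and $C_2$ depend only on $\gamma$, $A$ and the noise. The function
$F$ is within $\gamma^{-1}D\log N$ of $\max_i\langle a_i,z\rangle$, and $\gamma$
is arbitrary. Hence \eqref{LLNG} also holds for $X$.

On bounded sets, $\chi(t)=t^2/2+O(|t|^3)$. By \eqref{cov} and \eqref{lyap}, this
gives $\E[e^{\xi_i}]=N^{D+o(1)}$ uniformly in $i$. Since
$\E[\max\xi]\ge(2D-o(1))\log N$, we obtain $\Delta=o(\log N)$.

3. Apply Lemma~\ref{shifts} to the directions
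\[
h_i=\frac{a_i}{\lambda\log N},\qquad h_B=\frac2{|B|}\sum_{i\in B}h_i .
\]
This gives $\kappa$-admissible shifts $(u_i,T_i)$ and $(w_B,S_B)$ with
$\kappa=O(1/\log N)$, so that $\kappa\Delta\to0$. We have
\[
u_i(j)=\frac{\Cov(X_i,X_j)}{\log N}=\rho(i,j)+o(1),
\]
and $u_i(j)+u_j(i)\le u_i(i)+u_j(j)$ because $\Var(X_i-X_j)\ge0$.

For $i\in B$ and $j\in I$, the average of $\log\max(|i'-j|,1)$ over $i'\in B$
equals $\log\max(|i-j|,\sqrt N)+O(1)$. Indeed, if $|i-j|\ge4\sqrt N$, all these
distances are comparable. Otherwise they are at most $6\sqrt N$, and for
$t\ge N^{-1/2}$ the proportion of them below $t\sqrt N$ is $O(t)$. Set
$\tilde\rho=\min(1,2\rho)$. Then, uniformly,
\[
w_B(j)=\tilde\rho(i,j)+o(1),\qquad i\in B,\ j\in I .
\]
The function $\tilde\rho$ oscillates by $O(1/\log N)$ on each product of two
blocks. It follows that $d_{BB}=o(1)$, and that
$d_{BB'}=\tilde\rho(i_B,i_{B'})+o(1)$ for $B\ne B'$. Lemma~\ref{entropy} gives
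$\eta_1\to0$.

4. To bound $\eta_2$, we may assume that $\xi$ has a density. Indeed, adding a
small enough independent Gaussian vector preserves the shifts, and it changes
$\log\E[e^{\xi_i}]$, $\Delta$ and $\eta_2$ by $o(1)$, uniformly in $\theta$.
Lemma~\ref{overlap} then gives
\begin{equation}\label{twoscale}
\E\sum_{B,B'}p_Bp_{B'}\,(\tilde\rho-\rho)(i_B,i_{B'})=o(1),
\end{equation}
and every term of this sum is non-negative.

Let $I_0$ be the set of points within distance $N^{1/4}$ of a block other than
their own. It has $O(N^{D-1/4})$ elements. The first point of
Lemma~\ref{entropy}, with $t=\frac15\log N$, shows that
$\E\sum_Bp_B\ind_{\{i_B\in I_0\}}\to0$. If $i_B\notin I_0$ and $B'\ne B$, then
$\rho(i_B,i_{B'})\le3/4$, which implies $\tilde\rho\le4(\tilde\rho-\rho)$ at
this pair. Hence
\[
\eta_2\le4\,\E\sum_{B,B'}p_Bp_{B'}\,(\tilde\rho-\rho)(i_B,i_{B'})
+\E\sum_Bp_B\ind_{\{i_B\in I_0\}}+o(1).
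\]
By \eqref{twoscale}, $\eta\to0$ uniformly in $\theta$, and Corollary~\ref{limit}
applies.
\end{proof}

\begin{remark}
Up to a constant factor, Theorem~\ref{logcor} covers the field
\[
X_i=\sum_{1\le\|k-i\|_2\le N}\|k-i\|_2^{-D/2}\,\zeta_k .
\]
Here a single noise variable has an effect of the same order as the spacings.
Note also that \eqref{cov} is preserved if one adds to all the coordinates of a
Gaussian field the same independent Gaussian variable, of variance
$\sqrt{\log N}$. The assumptions therefore do not imply tightness of the
maximum, and the centring has to be random.
\end{remark}

\end{document}
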